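# The capacity cost of channel-unaware network slicing

Claude

*Autonomous unpublished manuscript*

**Keywords:** Wireless networks; Network slicing; Generalized processor sharing; Prophet inequalities

## Abstract

In hierarchical scheduling, a Generalized Processor Sharing (GPS) scheduler divides the spectrum among slices without seeing their channels, and each slice schedules its own users opportunistically. We ask how much of the cell's capacity region this architecture can reach when the weights and the flow-level schedulers are both chosen optimally. We assume that different slices have independent channels. If each of $s$ slices takes all the spectrum it can use, the fraction can be as small as $1/s$. If slices may decline spectrum, the worst-case fraction with the best fixed weights is exactly $1-1/e$, and equal weights attain it. For time-varying weights we determine the stability region of every system. It is described by a free-order optimal stopping problem, and its worst-case fraction is the Hill–Kertz constant $0.745\ldots$. The upper bounds allow arbitrary history-dependent flow-level schedulers that request arbitrary fractions of the band.

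## 1. Introduction

Network slicing separates two decisions that a conventional base station makes together. The operator decides how much spectrum each slice receives, and each slice decides which of its users to serve. Only the second decision depends on the current channels, so spectrum may go to a slice in a deep fade while another slice has an excellent channel.

Song, de Veciana and Shakkottai [1] study this architecture with GPS at the slice level, and give a bandit algorithm that learns the best fixed weight vector. Their model has two regions: the capacity region $\mathcal K$ of the cell, and the region $\mathcal K_{\mathcal W}\subset\mathcal K$ that some weight vector can stabilize. They assume that the load lies inside $\mathcal K_{\mathcal W}$, and they take the flow-level schedulers as given.

In this paper we ask how large $\mathcal K_{\mathcal W}$ can be made relative to $\mathcal K$. GPS redistributes whatever a slice leaves unused. A slice that declines spectrum in a poor slot therefore makes the upper level partly opportunistic, although that level never sees a channel. We determine how far this effect goes.

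**1. Fixed Weights:** With equal weights, MaxWeight with a reserve price stabilizes the interior of $(1-1/e)\mathcal K$. No larger fraction can be guaranteed, even if the weights and all flow-level schedulers are tailored to the load. For prescribed weights within a factor $\varrho$ of each other, we find the exact guarantee $c(\varrho)$, which decreases from $1-1/e$ to $1/2$ (Theorem 2).

**2. Adaptive Weights:** When the weights may change from slot to slot, we characterize the stability region of every system and give a throughput-optimal policy (Theorem 1). The main step shows that GPS with arbitrary fractional demands cannot outperform offering the whole band to one slice after another. The sharp free-order prophet inequality then gives the worst-case fraction $0.745\ldots$.

**3. Consequences for Weight Learning:** The best fixed weight vector, which is the benchmark in [1], can carry a factor $e/(e-1)$ less traffic than adaptive weights, and this factor is tight. For throughput rewards, we also find the optimal value of the joint slice-level and flow-level problem raised in Remark 2 of [1] (Corollary 1).

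### 1.1. Related work

**Wireless Scheduling and Network Slicing.** Chen et al. [2] show experimentally that channel-unaware slicing loses throughput, and respond by making the upper level channel-aware. Channel thresholds have been used for random access [3], and optimal stopping has been combined with queue-based scheduling for channel probing [4]. We know of no earlier determination of the capacity of the GPS hierarchy over all flow-level schedulers.

**Prophet Inequalities and One-Bit Mechanisms.** Our policies adapt known ideas. The single-threshold argument is due to Samuel-Cahn [5]. The guarantee $1-1/e$ for a uniformly random choice among claimants appears in [6,7], and for other choice rules in [8,9]. Priority rules are optimal among one-bit auctions [10]. The free-order prophet constant was recently shown [11–13] to equal the i.i.d. constant of Hill and Kertz [14,15].

Our main contribution is the two converses, which these works do not supply. A fractional demand is a real number and can encode the value of a slot exactly, so one-bit bounds do not apply (Remark 3). Moreover, the known tightness results for $1-1/e$ either fix the choice rule to be uniform [6,7], or compare with a benchmark that even a channel-aware scheduler cannot attain [8,9]. Our bound holds for all weights and compares with $\mathcal K$ itself. Its hard instance borrows from [6] the idea of mixing rare and common opportunities.

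### 1.2. Notation

Vectors are bold, and inequalities between them hold coordinatewise. We write $[s]=\{1,\dots,s\}$, $a^+=\max(a,0)$ and $w(C)=\sum_{j\in C}w_j$. The interior of $\mathcal K$ is $\mathcal K^\circ$.

## 2. System model

### 2.1. Traffic and service model

The users are partitioned into slices $\mathcal U_1,\dots,\mathcal U_s$. The arrival vectors $\boldsymbol A[t]$ are i.i.d. with mean $\boldsymbol\lambda$. The channel rate vectors $\boldsymbol S[t]$ are i.i.d. and independent of the arrivals. Both are nonnegative with finite second moments. Write $\boldsymbol S^j=(S_i)_{i\in\mathcal U_j}$.

**Assumption 1** (*Independent Slices*). The vectors $\boldsymbol S^1,\dots,\boldsymbol S^s$ are independent. Channels within a slice may be dependent.

The band is divisible and has size 1. A user that receives a fraction $y_i$ of it is offered service $D_i=y_iS_i$. Starting from $\boldsymbol Q[0]=\boldsymbol 0$, the queues evolve as
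$$Q_i[t+1]=(Q_i[t]-D_i[t])^++A_i[t].$$
The system is *stable* if $\limsup_T T^{-1}\sum_{t<T}\mathbb E|\boldsymbol Q[t]|_1<\infty$.

### 2.2. Hierarchical scheduler

The *history* at slot $t$ consists of $\boldsymbol Q[t]$, everything that happened in earlier slots, and any public randomness. A slot proceeds as follows.

1. Positive weights $\boldsymbol w$ are chosen as a function of the history. They are *fixed* if they equal the same deterministic vector in every slot.
2. Slice $j$ chooses a *demand* $d_j\in[0,1]$, the most spectrum it will take in this slot. The choice may depend on the history, on $\boldsymbol S^j[t]$ and on private randomness.
3. GPS gives slice $j$ the share
$$x_j=\min(d_j,w_j\theta),\qquad \theta=\sup\Big\{\theta':\sum_k\min(d_k,w_k\theta')\le1\Big\}.\tag{1}$$
4. Slice $j$ divides at most $x_j$ among its users in any way.

Rule (1) is the outcome of the repeated redistribution in Algorithm 1 of [1], without rounding. Steps 2 and 4 form the flow-level scheduler. A demand is chosen before the slot's offers are seen, so slices cannot use the redistribution rounds to exchange messages. In particular, given the history, the pairs $(\boldsymbol S^j[t],d_j)$ are independent across slices.

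We say that slice $j$ *claims* the slot if $d_j=1$. The *spread* of $\boldsymbol w$ is $\max_j w_j/\min_j w_j$.

**Remark 1** (*Isolation*). The model of [1] allows constraints $\boldsymbol w\ge\boldsymbol\zeta$. Our converses hold under any such constraints, and our fixed-weight policy works with any permitted positive vector. The adaptive policy needs $\boldsymbol\zeta=\boldsymbol 0$.

### 2.3. Capacity regions and benchmarks

For multipliers $\boldsymbol\beta\ge\boldsymbol 0$, define the *value* of slice $j$ and the expected best value by
$$v_j=\max_{i\in\mathcal U_j}\beta_iS_i,\qquad M(\boldsymbol\beta)=\mathbb E\max_j v_j .$$
The capacity region $\mathcal K$ consists of the vectors $(\mathbb E[\phi_i(\boldsymbol S)S_i])_i$ with $\phi_i\ge0$ and $\sum_i\phi_i\le1$. It is compact, convex and downward closed in the nonnegative orthant. Its support function on $\boldsymbol\beta\ge\boldsymbol 0$ is $M$.

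For an order $\pi$ of the slices, set
$$V^\pi_{s+1}=0,\qquad V^\pi_k=\mathbb E\max(v_{\pi(k)},V^\pi_{k+1}),\qquad V(\boldsymbol\beta)=\max_\pi V^\pi_1.\tag{2}$$
Thus $V_1^\pi$ is the best expected value obtainable by inspecting the slices in order $\pi$ and stopping once. Since $V\le M$, the set
$$\mathcal K_{\rm ad}=\{\boldsymbol\lambda\ge\boldsymbol 0:\ \boldsymbol\beta\cdot\boldsymbol\lambda\le V(\boldsymbol\beta)\text{ for all }\boldsymbol\beta\ge\boldsymbol 0\}$$
is contained in $\mathcal K$. We use the following result only in Theorem 1(b).

**Theorem A** ([11–15]). *Let $\Gamma_\star\approx0.74544$ solve $\int_0^1\big(y(1-\ln y)+1/\Gamma_\star-1\big)^{-1}dy=1$. Independent nonnegative integrable variables $v_1,\dots,v_s$ satisfy $\max_\pi V_1^\pi\ge\Gamma_\star\mathbb E\max_jv_j$. No larger constant holds for all $s$, even for bounded i.i.d. variables.*

For $\varrho\ge1$ and $L\in[0,1]$, let
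$$\Phi_\varrho(L)=\int_0^1L^{\,1-z^\varrho}\,dz.$$
This function is continuous and increases from 0 to 1. Hence the equation
$$c=\Phi_\varrho(1-c)\tag{3}$$
has a unique root $c(\varrho)$. From $\Phi_1(L)=(1-L)/\ln(1/L)$ we get $c(1)=1-1/e$. As $\varrho\to\infty$, $\Phi_\varrho(L)$ decreases to $L$, so $c(\varrho)$ decreases to $1/2$.

### 2.4. Greedy flow-level schedulers

A flow-level scheduler is *greedy* if it takes spectrum until its queues are empty, that is, $d_j=\min(1,\sum_{i\in\mathcal U_j}Q_i/S_i)$. With such schedulers, redistribution adds no capacity.

**Proposition 1.** *Suppose that all users have independent positive rates and all slices are greedy. If the system is stable under some fixed or adaptive weights, then $\boldsymbol\beta\cdot\boldsymbol\lambda\le\max_j\mathbb Ev_j$ for all $\boldsymbol\beta\ge\boldsymbol 0$.*

The proof is in Section 3.4. The right side is the support function of the region obtained by partitioning the band statically. For example, take one user per slice, with rate 1 with probability $\epsilon$ and rate $\epsilon^2$ otherwise. At $\boldsymbol\beta=\boldsymbol 1$, the ratio $\max_j\mathbb Ev_j/M(\boldsymbol 1)$ tends to $1/s$ as $\epsilon\to0$.

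## 3. Algorithm design and analysis

### 3.1. Algorithm design and basic tools

In Algorithm 1 each slice runs MaxWeight, but takes spectrum only when its best user's weight reaches a reserve price. The weights and prices depend on the queue lengths and the channel distributions. They do not depend on the current channels or on $\boldsymbol\lambda$.

> **Algorithm 1: MaxWeight with Reserve Prices.** In each slot, set $\boldsymbol\beta=\boldsymbol Q[t]$.
>
> *Adaptive mode.* Choose $\pi$ attaining $V(\boldsymbol\beta)$ and let $\delta=1/(2+|\boldsymbol\beta|_1)$. Set $w_{\pi(k)}\propto\delta^k$, $\tau_{\pi(k)}=V^\pi_{k+1}$ and $\gamma=1$.
>
> *Fixed mode*, for given weights of spread at most $\varrho$. Choose a common price $\tau_j=\tau\ge0$ and $\gamma\in[0,1]$ so that no slice claims with probability $1-c(\varrho)$.
>
> *Slice $j$.* Claim if $v_j>\tau_j$. If $v_j=\tau_j$, claim with probability $\gamma$, independently of the other slices. Otherwise set $d_j=0$. Give the whole share to a user attaining $v_j$.

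In fixed mode, take $\tau$ to be a $(1-c(\varrho))$-quantile of $\max_jv_j$. A suitable $\gamma$ then exists by continuity.

The first lemma describes GPS by growing the band from size 0 to size 1.

**Lemma 1.** *For $0\le r<1$, let*
$$C_r=\Big\{j:\ \sum_k\min\big(d_k,\,w_kd_j/w_j\big)>r\Big\}.\tag{4}$$

*(a) The set $C_r$ can only grow when any demand increases, and*
$$x_j=\int_0^1\mathbb 1_{\{j\in C_r\}}\frac{w_j}{w(C_r)}\,dr.\tag{5}$$

*(b) We have $x_j=\min(d_j,\Theta_j)$, where $\Theta_j$ is the unique root of $\Theta+\sum_{k\ne j}\min(d_k,w_k\Theta/w_j)=1$.*

**Proof.** The monotonicity is immediate from (4). The function $g(\theta)=\sum_k\min(d_k,w_k\theta)$ is continuous and piecewise linear, and it increases strictly until it reaches $\sum_kd_k$. For $r<\sum_kd_k$, let $\theta(r)=g^{-1}(r)$.

Then $j\in C_r$ if and only if $d_j>w_j\theta(r)$, and the right derivative of $g$ at $\theta(r)$ is $w(C_r)$. Hence the integrand in (5) is the right derivative of $\min(d_j,w_j\theta(r))$. For $r\ge\sum_kd_k$ the set $C_r$ is empty. Integrating gives (5).

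For (b), if $d_j\le\Theta_j$ then $g(d_j/w_j)\le1$, so $x_j=d_j$. Otherwise $g(\Theta_j/w_j)=1$ and $g$ is strictly increasing there, so $x_j=\Theta_j$. □

The second lemma is the usual reduction from queues to a single slot.

**Lemma 2.** *(a) If the system is stable, then $\boldsymbol\lambda\le T^{-1}\sum_{t<T}\mathbb E\boldsymbol D[t]+o(1)$ along some sequence $T\to\infty$.*

*(b) The system is stable if there are constants $\epsilon>0$ and $b$ such that, in every slot,*
$$\mathbb E\big[\boldsymbol Q[t]\cdot\boldsymbol D[t]\mid\boldsymbol Q[t]\big]\ge\boldsymbol Q[t]\cdot(\boldsymbol\lambda+\epsilon\boldsymbol 1)-b.$$

**Proof.** For (a), stability makes $\mathbb E|\boldsymbol Q[T]|_1$ bounded along a sequence, and $\boldsymbol Q[T]\ge\sum_{t<T}(\boldsymbol A[t]-\boldsymbol D[t])$. For (b), use
$$Q_i[t+1]^2\le Q_i[t]^2+A_i[t]^2+S_i[t]^2+2Q_i[t](A_i[t]-D_i[t]).$$
The expected increment of $\sum_iQ_i^2$ is then at most a constant minus $2\epsilon\mathbb E|\boldsymbol Q[t]|_1$. Sum over $t$. □

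### 3.2. Fractional demands and optimal stopping

By (5), each additional piece of spectrum is shared among the slices in $C_r$. Membership in $C_r$ depends on all the demands, so it carries information that a stopping rule does not have. However, a slice is more likely to belong to $C_r$ when its competitors are strong. The next lemma shows that dependence in this direction cannot help.

**Lemma 3.** *Let $\xi_1,\dots,\xi_s$ be independent real variables, and let each $v_j\ge0$ be an integrable nondecreasing function of $\xi_j$. Let $C\subset[s]$ be a set that is nondecreasing in every $\xi_j$. Select the first member of $C$ in a fixed order $\pi$, with value 0 if $C$ is empty. The expected selected value is at most $V_1^\pi$.*

**Proof.** Relabel so that $\pi(k)=k$, and drop the superscript. Let $R_k$ indicate that none of $1,\dots,k-1$ belongs to $C$. Slice $k$ is selected exactly when $R_k-R_{k+1}=1$, and
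$$(R_k-R_{k+1})v_k\le(R_k-R_{k+1})V_{k+1}+R_k(v_k-V_{k+1})^+ .$$
With the other variables held fixed, $R_k$ is nonincreasing in $\xi_k$. The factor $(v_k-V_{k+1})^+$ depends only on $\xi_k$ and is nondecreasing. Chebyshev's association inequality gives
$$\mathbb E\big[R_k(v_k-V_{k+1})^+\big]\le\mathbb ER_k\cdot\mathbb E(v_k-V_{k+1})^+=\mathbb ER_k\cdot(V_k-V_{k+1}).$$
So slice $k$ contributes at most $V_k\mathbb ER_k-V_{k+1}\mathbb ER_{k+1}$. These terms sum to $V_1$. □

Let $\pi_{\boldsymbol w}$ be the random order in which independent exponential clocks with rates $w_j$ ring.

**Lemma 4.** *If the pairs $(v_j,d_j)$ are independent across slices, then the GPS shares satisfy*
$$\mathbb E\sum_jv_jx_j\le\mathbb E\,V_1^{\pi_{\boldsymbol w}}\le\max_\pi V_1^\pi .$$

**Proof.** By Lemma 1(b) and independence, $\mathbb E[v_jx_j]=\mathbb E[v_jX_j(d_j)]$, where $X_j(a)=\mathbb E\min(a,\Theta_j)$ is nondecreasing.

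Take independent uniform variables $\xi_j$, and replace $v_j$ and $d_j$ by their $\xi_j$-quantiles. The laws of the demand vector and of the value vector are unchanged, and hence so are all $X_j$ and $V_1^\pi$. By the rearrangement inequality, no term $\mathbb E[v_jX_j(d_j)]$ decreases. We may therefore assume that $v_j$ and $d_j$ are both nondecreasing functions of $\xi_j$.

A member $j$ of a set $C$ comes first within $C$ under $\pi_{\boldsymbol w}$ with probability $w_j/w(C)$. Draw $\pi_{\boldsymbol w}$ and a uniform $r\in[0,1)$, independently of each other and of the $\xi_j$. By (5), $\mathbb E\sum_jv_jx_j$ is the expected value of the first member of $C_r$. By Lemma 1(a), $C_r$ is nondecreasing in every $\xi_j$. Now apply Lemma 3 conditionally on $r$ and $\pi_{\boldsymbol w}$. □

**Remark 2** (*Indivisible Blocks*). The bound $\max_\pi V_1^\pi$ also holds for the following schedulers. Each resource block has a ranking of the slices, drawn independently of the current channels and demands. Demands are whole numbers of blocks. The blocks are assigned in turn, each to its highest-ranked slice with unmet demand. Examples include lottery scheduling and reserved blocks with a fallback order.

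To see this, note by induction that the unmet demands are nondecreasing in $\boldsymbol d$. Indeed, if a block has different recipients under $\boldsymbol d\le\boldsymbol d'$, then its recipient under $\boldsymbol d'$ has no unmet demand under $\boldsymbol d$. Raising $d_j$ thus cannot increase another slice's share, and it cannot decrease the total, so it cannot decrease $x_j$. The rearrangement step applies, and Lemma 3 bounds the value of each block.

**Remark 3** (*Demands as Messages*). Lemma 4 is not a bound on communication. If the upper level served the largest demand first, the demands $d_j=1-\epsilon/(1+v_j)$ would earn at least $(1-\epsilon)M(\boldsymbol\beta)$.

### 3.3. Idle spectrum and the lightest slice

With fixed weights, the slice of smallest weight can obtain a large share only if the other slices leave enough spectrum idle. The next two lemmas give matching bounds on this tradeoff.

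**Lemma 5.** *Let $\boldsymbol w$ have spread at most $\varrho$, and write $c=c(\varrho)$. Suppose that the demands are independent, take values in $\{0,1\}$, and are all zero with probability at least $1-c$. Then the expected share $I_j$ that slice $j$ receives if it claims is at least $c$.*

**Proof.** Let $q_k=\mathbb P(d_k=1)$. We use the identity $1/(1+a)=\int_0^1z^a\,dz$ and the inequality $1-qb\ge(1-q)^b$ for $b\in[0,1]$. They give
$$I_j=\int_0^1\prod_{k\ne j}\big(1-q_k(1-z^{w_k/w_j})\big)dz\ \ge\int_0^1\prod_{k}(1-q_k)^{1-z^\varrho}dz\ \ge\ \Phi_\varrho(1-c)=c.\qquad\square$$

**Lemma 6.** *Let $d_2,\dots,d_s\in[0,1]$ be independent, with $\mathbb P(d_k>0)\le p<1$. Let $\Theta$ solve $\Theta+\sum_{k\ge2}\min(d_k,\varrho\Theta)=1$, and let $L=\mathbb E(1-\sum_{k\ge2}d_k)^+$. Then*
$$\mathbb E\Theta\le\Phi_\varrho(L^{1-p}).$$

**Proof.** By Lemma 1(b), $\Theta$ is the share of slice 1 when $d_1=1$ and $\boldsymbol w\propto(1,\varrho,\dots,\varrho)$. In that system $1\in C_r$ for all $r<1$. We find a subset of $C_r$ whose membership indicators are conditionally independent.

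Fix $r$. Sort the positive demands among $d_2,\dots,d_s$ in increasing order, breaking ties by index. Let $F$ index the longest initial segment whose total is at most $r$. Let $N_r$ count the remaining positive demands. Then $N_r=0$ exactly when $\sum_{k\ge2}d_k\le r$, so
$$\int_0^1\mathbb P(N_r=0)\,dr=L.\tag{6}$$
A remaining positive demand $d_k$ is at least every demand in $F$, and $d_k+\sum_{l\in F}d_l>r$. By (4), $k\in C_r$. Hence (5) gives
$$\Theta\le\int_0^1\frac{dr}{1+\varrho N_r}.\tag{7}$$

Let $\mathcal G_r$ be generated by $F$ and $(d_l)_{l\in F}$. Fix a set $F_0$ and positive demands on it with total at most $r$. The event $F=F_0$ holds if and only if every other $k\ge2$ satisfies $d_k\in\{0\}\cup E_k$. Here $E_k$ is the set of values that exceed $r-\sum_{l\in F_0}d_l$ and place $k$ after every member of $F_0$ in the sorted order.

This is a separate condition on each $d_k$. Given $\mathcal G_r$, the variable $N_r$ is therefore a sum of independent Bernoulli variables with means
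$$p_k=\frac{\mathbb P(d_k\in E_k)}{\mathbb P(d_k\in E_k)+\mathbb P(d_k=0)}\le\mathbb P(d_k>0)\le p .$$

Put $Z_r=\prod_k(1-p_k)=\mathbb P(N_r=0\mid\mathcal G_r)$. Since $-(1-p)\ln(1-p_k)\le p_k$, we have $1-bp_k\le e^{-bp_k}\le(1-p_k)^{(1-p)b}$ for $b\in[0,1]$. It follows that
$$\mathbb E\Big[\frac1{1+\varrho N_r}\,\Big|\,\mathcal G_r\Big]=\int_0^1\prod_k\big(1-p_k(1-z^\varrho)\big)dz\le\Phi_\varrho(Z_r^{1-p}).$$
The map $Z\mapsto\Phi_\varrho(Z^{1-p})$ is concave, being an average of powers with exponents in $[0,1]$. Jensen's inequality, together with (6) and (7), completes the proof. □

### 3.4. Main theoretical results

**Theorem 1** (*Adaptive Weights*).

*(a) If some choice of weights and flow-level schedulers is stable, then $\boldsymbol\lambda\in\mathcal K_{\rm ad}$. Algorithm 1 in adaptive mode is stable for every $\boldsymbol\lambda\in\mathcal K_{\rm ad}^\circ$.*

*(b) Every system satisfies $\Gamma_\star\mathcal K\subset\mathcal K_{\rm ad}$. No larger constant holds for all systems, even with identical single-user slices.*

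**Proof.** (a) For any $\boldsymbol\beta\ge\boldsymbol 0$, we have $\boldsymbol\beta\cdot\boldsymbol D[t]\le\sum_jv_jx_j$. Lemma 4, applied conditionally on the history, gives $\mathbb E[\boldsymbol\beta\cdot\boldsymbol D[t]]\le V(\boldsymbol\beta)$. Necessity follows from Lemma 2(a).

Under Algorithm 1, the first claimant in order $\pi$ is the slice chosen by the optimal stopping rule in (2). Its share is at least $1/(1+\delta+\delta^2+\cdots)=1-\delta$. Also $V(\boldsymbol Q)\le|\boldsymbol Q|_1\max_i\mathbb ES_i$. Therefore
$$\mathbb E[\boldsymbol Q\cdot\boldsymbol D\mid\boldsymbol Q]\ge(1-\delta)V(\boldsymbol Q)\ge V(\boldsymbol Q)-\max_i\mathbb ES_i .$$
If $\boldsymbol\lambda+\epsilon\boldsymbol 1\in\mathcal K_{\rm ad}$, then Lemma 2(b) gives stability.

(b) The inclusion $a\mathcal K\subset\mathcal K_{\rm ad}$ holds exactly when $aM(\boldsymbol\beta)\le V(\boldsymbol\beta)$ for all $\boldsymbol\beta\ge\boldsymbol 0$. Theorem A gives this for $a=\Gamma_\star$. For sharpness, use its i.i.d. examples as the rates of single-user slices and take $\boldsymbol\beta=\boldsymbol 1$. □

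**Theorem 2** (*Fixed Weights*). *Let $\varrho\ge1$ and $c=c(\varrho)$.*

*(a) For every system and every $\boldsymbol w$ of spread at most $\varrho$, Algorithm 1 in fixed mode is stable for all $\boldsymbol\lambda\in c\,\mathcal K^\circ$.*

*(b) For every $\epsilon\in(0,1/4)$, there are a system and a vector $\boldsymbol\mu\in\mathcal K_{\rm ad}\subset\mathcal K$ with the following property. If the second-smallest fixed weight is at least $\varrho$ times the smallest, then no flow-level schedulers stabilize $\boldsymbol\lambda=(c+\epsilon)\boldsymbol\mu$.*

For $\varrho=1$, part (b) covers every weight vector. Thus the best fraction of $\mathcal K$ that $\mathcal K_{\mathcal W}$ can always be made to contain is exactly $1-1/e$. Because $\boldsymbol\mu\in\mathcal K_{\rm ad}$, the same constant is exact relative to adaptive weights. For general $\varrho$, the weights proportional to $(1,\varrho,\dots,\varrho)$ show that (a) is sharp.

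**Proof.** (a) The band is fully allocated with probability $c$ and is idle otherwise. By Lemma 5,
$$\mathbb E\sum_jv_jx_j=\tau c+\sum_jI_j\,\mathbb E(v_j-\tau)^+\ge c\Big(\tau+\sum_j\mathbb E(v_j-\tau)^+\Big)\ge cM(\boldsymbol\beta).$$
Apply Lemma 2(b) with $\boldsymbol\beta=\boldsymbol Q[t]$.

(b) *The system.* Take an integer $m\ge3$, and set $s=m^3$ and $\eta=m^{-4}$. All channels are independent and are either ON (rate 1) or OFF (rate 0). Each slice has a *rare* user, which is ON with probability $\eta$, and a *common* user, which is ON with probability $1/m$. Set
$$\mu_{\rm rare}=(1-1/m)^2\eta,\qquad\mu_{\rm common}=(1-1/m)^2/s .$$

*The vector $\boldsymbol\mu$ lies in $\mathcal K_{\rm ad}$.* Split the slices into $m$ groups of size $m^2$, and pick a group $G$ uniformly. Inspect the slices outside $G$, and serve the first rare user found ON. If there is none, inspect $G$ in a uniformly random order and serve the first common user found ON. This is a stopping rule in an order independent of the channels, so its rate vector lies in $\mathcal K_{\rm ad}$.

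A rare user is served whenever it is ON, its group is not picked, and no other rare user is ON. This has probability at least $\eta(1-1/m)(1-s\eta)=\mu_{\rm rare}$. Some common user is served with probability at least $(1-s\eta)(1-e^{-m})\ge(1-1/m)^2$, and all common users have the same rate by symmetry. Hence $\boldsymbol\mu\in\mathcal K_{\rm ad}$.

*Fixed weights fail.* Suppose that $\boldsymbol\lambda=(c+\epsilon)\boldsymbol\mu$ is stable under weights as in (b). Label the lightest slice 1, so that $w_k\ge\varrho w_1$ for $k\ge2$. Put $a=(c+\epsilon)(1-1/m)^2$.

Fix a slot $t$ and condition on the history. For $k\ge2$, let $\tilde d_k=d_k$ if slice $k$ has a user ON, and let $\tilde d_k=0$ otherwise. These variables are independent, and each is positive with probability at most $p=2/m$. Let $\Theta$ and $L_t$ be the quantities of Lemma 6 for these demands.

Since $\tilde d_k\le d_k$ and $\varrho\le w_k/w_1$, Lemma 1(b) gives $x_1\le\Theta_1\le\Theta$. The channels of slice 1 are independent of $\Theta$. By Lemma 6, the rare user of slice 1 is therefore offered expected service at most $\eta\,\Phi_\varrho(L_t^{1-p})$. The common users of slices $2,\dots,s$ are together offered at most $\min(1,\sum_k\tilde d_k)$, whose expectation is $1-L_t$.

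Let $\bar L=T^{-1}\sum_{t<T}\mathbb EL_t$. By Lemma 2(a) and concavity, along a sequence $T\to\infty$,
$$a\le\Phi_\varrho(\bar L^{1-p})+o(1),\qquad a(1-1/s)\le1-\bar L+o(1).$$
Eliminating $\bar L$ gives
$$a\le\Phi_\varrho\Big(\big(1-a(1-m^{-3})\big)^{1-2/m}\Big).\tag{8}$$
This inequality involves neither the weights nor the schedulers. As $m\to\infty$, its left side tends to $c+\epsilon$, while its right side tends to $\Phi_\varrho(1-c-\epsilon)<c$ by (3). So (8) fails for large $m$. □

**Remark 4** (*No Announcements*). For a known load, Theorem 2(a) can be attained without announcing a price. Choose $\boldsymbol\mu\in\mathcal K$ with $\lambda_i<c\mu_i$ for all $i$, and write $\mu_i=\mathbb E[\phi_iS_i]$. Slice $j$ nominates its user $i$ with probability $\mathbb E[\phi_i\mid\boldsymbol S^j]$. If it nominates someone, it claims for that user with probability $a_j$. Otherwise it demands nothing.

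The overall nomination probabilities $n_j$ sum to at most 1. By Brouwer's theorem, there is $\boldsymbol a\in[0,1]^s$ with $a_j=\min(1,c/I_j(\boldsymbol a))$ for all $j$. Some slice then claims with probability $\sum_jn_ja_jI_j\le c$. Lemma 5 gives $I_j\ge c$, so $a_jI_j=c$. User $i$ is offered mean service $c\mu_i$, and Lemma 2(b) applies.

**Corollary 1** (*Joint Optimization*). *Suppose that all users are infinitely backlogged and user $i$ earns reward $\beta_i$ per unit of service. The supremum of the long-run expected reward rate over weights and flow-level schedulers is $V(\boldsymbol\beta)$, for both fixed and adaptive weights.*

**Proof.** Lemma 4 bounds the expected reward in each slot. The adaptive-mode rule, run with this constant $\boldsymbol\beta$ and a constant $\delta$, has fixed weights and earns at least $(1-\delta)V(\boldsymbol\beta)$. Let $\delta\to0$. □

For these rewards, the joint problem thus reduces to choosing a priority order. Finding the best order is NP-hard even for three-point rate distributions [16].

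**Proof of Proposition 1.** Condition on the history and on the channels of the slices other than $j$. By Lemma 1(b), $x_j$ is nonincreasing in each rate of slice $j$, while $v_j$ is nondecreasing. Harris's inequality, followed by averaging, gives $\mathbb E[v_jx_j]\le\mathbb Ev_j\,\mathbb Ex_j$. Sum over $j$, use $\sum_jx_j\le1$, and apply Lemma 2(a). □

## 4. Performance evaluation

The worst cases above use extreme channel distributions, but the gains are also substantial under ordinary fading. Consider $s$ backlogged single-user slices with independent exponential rates of mean 1, the usual low-SNR approximation of Rayleigh fading. The total throughputs can be computed directly.

- Greedy slices obtain 1 under any weights.
- Equal weights with the fixed-mode price for $\boldsymbol\beta=\boldsymbol 1$ give $(1-1/e)\big(1-\ln(1-e^{-1/s})\big)$.
- By Corollary 1, the hierarchical optimum is $u_s$, where $u_0=0$ and $u_{k+1}=u_k+e^{-u_k}$.
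- A channel-aware scheduler obtains $\sum_{k\le s}1/k$.

**Table 1.** Total throughput with exponential rates.

| Slices | Greedy | Equal weights with a price | Hierarchical optimum | Channel-aware |
|---|---|---|---|---|
| 2 | 1 | 1.22 | 1.37 | 1.50 |
| 4 | 1 | 1.59 | 1.82 | 2.08 |
| 8 | 1 | 1.99 | 2.35 | 2.72 |

With eight slices, a common reserve price nearly doubles the throughput while leaving the band idle in about 37% of the slots.

## 5. Conclusion

For independent slices, the worst-case fraction of capacity that a channel-unaware GPS hierarchy can retain is exactly $1-1/e$ with fixed weights and $\Gamma_\star$ with adaptive weights. Reaching either constant requires slices to decline spectrum that they could use, so tuning the weights of greedy slices is not enough. The adaptive region is determined for every system. For fixed weights we have determined the worst case, and the exact region of a given system remains open.
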